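# A Smaller Trust Region Can Be Faster: The Square-Root Term in Off-Policy Trust Region Policy Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Off-policy trust region policy optimization (TRPO) adds a square-root term to the KL constraint of TRPO, so that the trust region shrinks when the data are stale. We ask how this term affects the number of iterations, and we find that it can reduce that number. We study exact updates of tabular policies with a fixed trust region bound δ and a capped staleness coefficient. We first prove that the error decays at any rate above the discount factor γ, after a delay that does not depend on the number of states, the rewards, or the behavior policies. We then determine how the delay depends on δ. With a fixed stale behavior policy it is Õ(δ⁻²). It is Õ(δ⁻¹), which is tight, when no single state carries much of the data. Without the square-root term, and for on-policy TRPO, the worst-case delay is a power of 1/δ whose exponent grows in proportion to the horizon. As a result, there are problems on which the smaller trust region is faster by an unbounded factor.**

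***Index Terms*—Convergence rate, off-policy data, policy iteration, reinforcement learning, trust region.**

## I. Introduction

Trust region methods stabilize reinforcement learning by limiting how far one update can move the policy. TRPO [1] bounds the average Kullback–Leibler (KL) divergence between consecutive policies by a constant δ. Without this constraint, the exact tabular update is policy iteration, whose error contracts by the discount factor γ at every step.

To reuse old data, Meng, Zheng, Shi, and Pan [2] proposed off-policy TRPO. Its constraint has one more term: the staleness of the data multiplied by the average *square root* of the KL divergence. A product penalty appeared earlier in [3]. The term was introduced for safety, and it can only remove policies from the trust region. However, it also changes the shape of the region, since an average of square roots acts on states much as the group lasso [4] acts on variables.

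Existing convergence theory mostly replaces the constraint by a penalty with a step size. Sublinear rates are proved in [5], [6], and linear rates with geometrically growing step sizes in [7], [8]. The strongest rate is the rate γ of policy iteration, obtained in [9], [10] with adaptive step sizes. The schedules that give linear rates do not keep the updates inside a prescribed trust region, and none of these analyses covers the square-root term.

In this article, we ask what that term does to the speed of the exact update. We make three contributions.

1) We show that a fixed trust region costs only an additive number of iterations. Every rate $q>\gamma$ is attained after a delay that is independent of the number of states, the rewards, the behavior policies, and the target accuracy (Theorem 1).
2) We show that the square-root term reduces the delay to $\tilde O(\delta^{-2})$ for a fixed stale behavior policy, and to the tight order $\tilde O(\delta^{-1})$ for diffuse data (Theorem 2).
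3) We show that this improvement requires the square-root term. If the term is deleted, or if on-policy data are used, the delay can be $\delta^{-\Omega(1/\ln(1/\gamma))}$ (Theorem 3).

Two ideas in the proofs come from earlier work. Ye [11] and Scherrer [12] discard an action once the error falls below its optimality gap. Kearns, Mansour, and Ng [13] remove the dependence on the number of states by looking ahead to a bounded depth. As in [13], our constants are exponential in the horizon.

## II. Notation and Background

We consider a finite Markov decision process (MDP) with at most $d\ge2$ actions per state, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho_0$ that is positive on every state. No bound below depends on how small its entries are. We write $V_\pi$, $Q_\pi$, and $A_\pi$ for the value, action value, and advantage functions, and $\rho_\pi$ for the discounted visitation frequency. The transition matrix of $\pi$ is $P_\pi$. We also write $P_af(s)=\sum_{s'}P(s'|s,a)f(s')$ and $\langle w,f\rangle=\sum_sw(s)f(s)$.

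### A. Optimality Gaps

The gap of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. For a sequence of policies $\pi_k$, define

$$\ell_k=V^*-V_{\pi_k},\qquad E_k=\|\ell_k\|_\infty,\qquad e_k(s)=\sum_a\pi_k(a|s)\Delta(s,a).$$

We call $\ell_k$ the loss and $E_k$ the error. The Bellman equations give

$$\ell_k=e_k+\gamma P_{\pi_k}\ell_k,\qquad A_{\pi_k}(s,a)=\ell_k(s)-\Delta(s,a)-\gamma P_a\ell_k(s).\tag{1}$$

### B. Off-Policy TRPO

Let $\mu_k$ be the behavior policy at iteration $k$, let $w_k=(1-\gamma)\rho_{\mu_k}$, and fix $0<\delta\le1$. The policy $\pi_{k+1}$ is any solution, among all stationary policies, of

$$\max_\pi\ \sum_sw_k(s)\sum_a\pi(a|s)A_{\pi_k}(s,a)\quad\text{s.t.}\quad\big\langle w_k,\ b_k\sqrt K+K\big\rangle\le\delta,\tag{2}$$

where $K(s)=D_{\rm KL}(\pi_k(\cdot|s)\,\|\,\pi(\cdot|s))$. The feasible set is compact, although it need not be convex. In off-policy TRPO, the coefficient is the staleness

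$$b_k=\min\Big\{\bar b,\ \sum_sw_k(s)\sqrt{D_{\rm KL}(\mu_k(\cdot|s)\,\|\,\pi_k(\cdot|s))}\Big\}.\tag{3}$$

This is problem (23) of [2], except for the cap $\bar b\ge1$. The cap is natural because the staleness stands in for a total variation distance in [2]. Proposition 1 shows that it is also necessary. On-policy TRPO is the case $\mu_k=\pi_k$, $b_k=0$. Our upper bounds hold for arbitrary coefficients $b_k\in[0,\bar b]$.

Fix a rate $q\in(\gamma,1)$. A run has **delay at most $M$** if

$$E_k\le q^{\,k-M}E_0\quad\text{for all }k.$$

We use the abbreviations

$$\xi=q-\gamma,\qquad R_k=\frac{2(1+b_k)}\delta,\qquad R=\frac{2(1+\bar b)}\delta\ge4,\qquad\kappa_d=\frac{\ln d}{\ln(1/\gamma)}.$$

Asymptotic notation refers to $\delta\to0$. Its constants depend only on $\gamma,q,d,\bar b$, and the parameter $\beta$ of Theorem 2.

## III. Improvement at a Single State

We first describe one update. We then bound the total relative improvement that one state can receive during a run.

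### A. Properties of One Update

Let $K_k(s)=D_{\rm KL}(\pi_k(\cdot|s)\,\|\,\pi_{k+1}(\cdot|s))$, and define the gains

$$g_k(s)=\sum_a\pi_{k+1}(a|s)A_{\pi_k}(s,a),\qquad G_k=\langle w_k,g_k\rangle.$$

*Lemma 1:* We have $g_k\ge0$ and $\ell_{k+1}\le\ell_k-g_k$. If $A_{\pi_k}(s,a)<0$, then $\pi_{k+1}(a|s)\le\pi_k(a|s)$.

An error of zero therefore stays zero, so we only consider iterations with positive error.

*Lemma 2:* Let $\phi(t)=\min\{t,1,8R/\sqrt t\}$, with $\phi(0)=0$.

(a) If $\ell_{k+1}(x)>qE_k$ at a state $x$, then

$$G_k\ge\frac{\xi E_k}{2R_k\max\{1,R_kw_k(x)\}}.\tag{4}$$

(b) For every state $x$ and action $a$,

$$\pi_{k+1}(a|x)\,\Delta(x,a)\le E_k\,\phi\big(\Delta(x,a)/E_k\big).\tag{5}$$

Both lemmas are proved in Appendix A. By (4), an update that fails to contract must gain on average. By (5), an action contributes little after the update unless its gap is comparable to the error.

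### B. Bound Over the Whole Run

Fix a depth $T\ge1$, and define

$$\bar P(s,s')=\sum_aP(s'|s,a),\qquad\Lambda=\sum_{t<T}(\gamma\bar P)^t.$$

Every $P_\pi$ is entrywise at most $\bar P$, and the row sums of $\Lambda$ are at most $d^T$. For $j\in\mathbb Z$, let

$$I_j=\{k\ge1:2^{j-1}<E_{k-1}\le2^j\},\qquad f_j(x)=\sum_a\phi(2^{-j}\Delta(x,a)),\qquad F_j=\Lambda f_j.$$

Finally, set

$$u_k(s)=\Big(\frac{g_k(s)}{E_{k-1}}-8\gamma^T\sqrt{K_k(s)}\Big)_+\in[0,1],\qquad W=9d^{T+1}\log_2R.$$

*Lemma 3:* For $k\in I_j$, we have $\ell_k\le2^jF_j+\gamma^TE_k$. Moreover, at every state $s$,

$$\sum_jF_j(s)\le W,\qquad\sum_{k\ge1}u_k(s)\le4W.\tag{6}$$

The proof is in Appendix B. The term subtracted in $u_k$ accounts for gaps at least $T$ steps away, and it is proportional to $\sqrt{K_k}$. TRPO bounds the average of $\sqrt{K_k}$ by $\sqrt\delta$, whereas off-policy TRPO bounds it by $\delta/b_k$. This is the source of the difference between the two methods.

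## IV. Convergence of Off-Policy TRPO

Call an iteration $k\ge1$ **bad** if $E_{k+1}>qE_k$ and $E_k>q^2E_{k-1}$. It suffices to count bad iterations.

*Lemma 4:* Let $\mathcal J$ be a set of iterations of which at most $M-1$ are bad, and let $n_k=|\mathcal J\cap[0,k)|$. Then $E_k\le q^{\,n_k-M}E_0$.

*Proof:* Consider each $i\in\mathcal J\cap[1,k)$ that is not bad. Assign it to step $i$ if $E_{i+1}\le qE_i$. Otherwise assign it to step $i-1$, which then contracts by $q^2$. A step with one assignment contracts by $q$, a step with two contracts by $q^2$, and no step increases the error. There are at least $n_k-M$ assignments. ∎

### A. Arbitrary Behavior Policies

*Theorem 1:* For every MDP, initial policy, sequence of behavior policies, and coefficients $b_k\in[0,\bar b]$, the delay is

$$O\big(\delta^{-2-4\kappa_d}\log(1/\delta)\big).$$

*Proof:* Choose the least $T$ with $\gamma^T\le q^2\xi/(36R^2)$, so that $d^T=O(R^{2\kappa_d})$. The constraint gives $\langle w_k,\sqrt{K_k}\rangle\le\sqrt\delta\le1$. At a bad iteration, (4) therefore gives

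$$\langle w_k,u_k\rangle\ge\frac{q^2\xi}{2R^2}-8\gamma^T.$$

Truncating the series that defines $w_k$ at depth $T$ gives $\langle w_k,u_k\rangle\le\langle\rho_0,\Lambda u_k\rangle+\gamma^T$. Hence $\langle\rho_0,\Lambda u_k\rangle\ge q^2\xi/(4R^2)$.

By (6), the sum of $\langle\rho_0,\Lambda u_k\rangle$ over all $k$ is at most $4Wd^T$. Thus at most $16R^2Wd^T/(q^2\xi)$ iterations are bad, and Lemma 4 applies. ∎

No rate $q<\gamma$ admits such a bound, as a chain in the spirit of [10] shows. Take $q<\gamma'<\gamma$. At state $z_j$, the agent either stops with reward $-\gamma'^j$ or moves with reward zero to $z_{j-1}$, where $z_0$ is terminal. Start with the policy that always stops. By Lemma 1, $z_j$ cannot change until $z_{j-1}$ has changed. Hence $E_k\ge\gamma'^kE_0$ for all $k$ below the length of the chain.

### B. Stale Behavior Policies

For a set $\mathcal J$ of iterations, let $\bar w(s)=\sup_{k\in\mathcal J}w_k(s)$ and $\Gamma=\sum_s\bar w(s)$. This is a coverability coefficient in the sense of [14]. It equals one for a fixed behavior policy, and it never exceeds the number of distinct behavior policies used in $\mathcal J$.

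*Theorem 2:* Let $0<\beta\le1$, and suppose that $b_k\ge\beta$ for all $k\in\mathcal J$. Then $E_k\le q^{\,n_k-M}E_0$ for all $k$, with

$$M=O\big(\Gamma^2\delta^{-2}\log(1/\delta)\big).$$

If the data are also *diffuse*, meaning that $w_k(s)\le1/R$ for all $s$ and all $k\in\mathcal J$, then

$$M=O\big(\Gamma\,\delta^{-1}\log(1/\delta)\big).$$

Iterations outside $\mathcal J$ are unrestricted. On-policy updates may therefore be interleaved with replay, as in Algorithm 1 of [2].

*Proof:* Choose the least $T$ with $\gamma^T\le q^2\xi\beta/128$. This depth does not depend on δ, so $W=O(\log R)$. For each bad $k\in\mathcal J$, pick a state $x$ with $\ell_{k+1}(x)>qE_k$.

First suppose that $R_kw_k(x)\le1$. The square-root term gives $\langle w_k,\sqrt{K_k}\rangle\le\delta/b_k\le4/(\beta R_k)$. By (4),

$$\langle\bar w,u_k\rangle\ge\langle w_k,u_k\rangle\ge\frac{q^2\xi}{2R_k}-\frac{32\gamma^T}{\beta R_k}\ge\frac{q^2\xi}{4R}.$$

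By (6), there are at most $16R\Gamma W/(q^2\xi)$ such iterations. This is the only case when the data are diffuse.

Now suppose that $R_kw_k(x)>1$, and let $k\in I_j$. Since $k$ is bad, $E_k>q^22^{j-1}$. Lemmas 1 and 3 give

$$qE_k<\ell_k(x)\le2^jF_j(x)+\gamma E_k,$$

so $F_j(x)\ge\xi q^2/2$. Together with (4), this yields

$$2^{-j}G_k\,\langle\bar w,F_j\rangle\ge2^{-j}G_k\,w_k(x)F_j(x)\ge\frac{\xi^2q^4}{8R^2}.$$

Lemma 1 gives $\sum_{k\in I_j}g_k\le2^j$, and therefore $\sum_{k\in I_j\cap\mathcal J}G_k\le2^j\Gamma$. Summing over $k$ and then over $j$ bounds the number of these iterations by $8R^2\Gamma^2W/(\xi^2q^4)$. Lemma 4 completes the proof. ∎

*Proposition 1:* With a fixed behavior policy, diffuse data, and $b_k\equiv\bar b$ in (3), the delay can be at least $\lfloor\bar b/(2\delta)\rfloor-\ln4/\ln(1/q)$. Without the cap, the delay has no uniform bound.

*Proof:* Take at least $R$ equally likely absorbing states, each with three actions of rewards $0,-1,-2$. Let $\mu$ be uniform and let $\pi_0=(0,1-p,p)$. By Lemma 1, the last action always has probability at most $p$. For small $p>0$, the staleness before capping thus stays above any prescribed $\bar b$.

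Each update then moves the policy by at most $\delta/\bar b$ in average total variation. Hence $E_k\ge1/(2(1-\gamma))\ge E_0/4$ for $k\le\bar b/(2\delta)$. Both claims follow. ∎

## V. Comparison With TRPO

Setting $b_k=0$ in (2) keeps the objective and enlarges the feasible set. From any given policy, the resulting update gains at least as much in the surrogate objective. Over a whole run, it can nevertheless be much slower.

*Theorem 3:* Fix $\gamma$, $q$, and $\bar b$. For every sufficiently small δ, there are an MDP with at most three actions per state, an initial policy, and a behavior policy $\mu$ with the following properties.

(a) Off-policy TRPO with $\mu_k\equiv\mu$ has delay $O(\delta^{-1}\log(1/\delta))$.

(b) The same method with $b_k\equiv0$ has delay $\Omega(\delta^{-1/2-\kappa_2/5})$. So does on-policy TRPO.

(c) If $\gamma\ge0.8$, there is a target accuracy for which each method in (b) needs $\Omega(\delta^{-1/10}/\log(1/\delta))$ times as many iterations as the method in (a).

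The proof is in Appendix C. In the construction, a frequently visited state reacts to a distant loss. Its reaction consumes the KL budget and prevents the state that causes the loss from changing. A binary tree repeats this situation once for each leaf.

Table I collects the bounds.

**TABLE I. Worst-Case Delay for $d=3$, up to Logarithmic Factors**

| Method | Lower bound | Upper bound |
|---|---|---|
| On-policy TRPO | $\delta^{-1/2-\kappa_2/5}$ | $\delta^{-2-4\kappa_3}$ |
| Fixed $\mu$, no square-root term | $\delta^{-1/2-\kappa_2/5}$ | $\delta^{-2-4\kappa_3}$ |
| Off-policy TRPO, fixed stale $\mu$ | $\delta^{-1}$ | $\delta^{-2}$ |
| The same, with diffuse data | $\delta^{-1}$ | $\delta^{-1}$ |

## VI. Conclusion

We have shown that exact trust region updates converge at nearly the rate of policy iteration, after a delay that is independent of the number of states. For a fixed stale behavior policy, the square-root term of off-policy TRPO removes the horizon from the exponent of $1/\delta$ in this delay.

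These are worst-case results for tabular policies and exact advantages, and the separation occurs at very high accuracy. They concern the constrained problem itself. The quadratic approximation used in the implementation of [2] does not capture the square-root term, which is not differentiable at the current policy. We have not determined whether the exponent two in Theorem 2 is optimal when the data are not diffuse.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* If $g_k(s)<0$, restoring $\pi_k$ at $s$ would preserve feasibility and increase the objective. Hence $g_k\ge0$. The performance difference identity [15] gives

$$V_{\pi_{k+1}}-V_{\pi_k}=(I-\gamma P_{\pi_{k+1}})^{-1}g_k\ge g_k.$$

Suppose that $A_{\pi_k}(s,a)<0$ and $\pi_{k+1}(a|s)>\pi_k(a|s)$. Since $g_k(s)\ge0$, the other actions have positive total probability and positive mean advantage under $\pi_{k+1}$. Lower the probability of $a$ to $\pi_k(a|s)$ and rescale the others proportionally. The objective increases, and by the chain rule the KL divergence does not. This contradicts optimality. ∎

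*Proof of Lemma 2:* We use an exchange argument, which does not require a convex feasible set. Fix a state $x$ and $0<\sigma\le1$ such that $\alpha=R_kw_k(x)\sigma\le1$. Let

$$\pi^\alpha=(1-\alpha)\pi_{k+1}+\alpha\pi_k.$$

Its objective value is $(1-\alpha)G_k$. By convexity of the KL divergence, its constraint value is at most $\sqrt{1-\alpha}\,\delta\le(1-\alpha/2)\delta$.

Now modify $\pi^\alpha$ at $x$ so that the KL divergence from $\pi_k$ rises by at most $\sigma^2$. The constraint value rises by at most $w_k(x)(1+b_k)\sigma=\alpha\delta/2$, so the result is feasible. If the modification raises the mean advantage at $x$ by $\zeta$, optimality gives $w_k(x)\zeta\le\alpha G_k$. That is,

$$\zeta\le R_k\sigma G_k.\tag{7}$$

Let $a^*$ be an action with $\Delta(x,a^*)=0$.

For (a), equation (1) and Lemma 1 give

$$A_{\pi_k}(x,a^*)-g_k(x)\ge\ell_{k+1}(x)-\gamma E_k>\xi E_k.$$

Take $\sigma=1/\max\{1,R_kw_k(x)\}$, and mix $a^*$ into $\pi^\alpha(\cdot|x)$ with weight $\sigma^2/2$. The divergence rises by at most $-\ln(1-\sigma^2/2)\le\sigma^2$, and $\zeta\ge\sigma^2\xi E_k/2$. Thus (7) gives (4).

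For (b), write $\Delta=\Delta(x,a)$ and assume $\Delta>0$. The left side of (5) is at most $\min\{\Delta,E_k\}$, since $e_{k+1}\le\ell_{k+1}$. It remains to bound it by $8R\sigma E_k$, where $\sigma=\sqrt{E_k/\Delta}$. This is immediate if $R\sigma>1/2$.

Otherwise $\alpha\le1/2$ and $\Delta\ge2E_k$. Move half of the probability of $a$ in $\pi^\alpha(\cdot|x)$ to $a^*$. The divergence rises by at most $\pi_k(a|x)\ln2\le\sigma^2$. The mass moved is at least $\pi_{k+1}(a|x)/4$, and the two advantages differ by at least $\Delta-E_k\ge\Delta/2$. Thus $\zeta\ge\pi_{k+1}(a|x)\Delta/8$. Now apply (7) and $G_k\le E_k$. ∎

## Appendix B: Proof of Lemma 3

For $t>0$, split $\sum_j\phi(2^{-j}t)$ according to whether the argument is at most $1$, lies in $(1,64R^2]$, or exceeds $64R^2$. The three parts are at most $2$, $2\log_2R+7$, and $4$. Their total is at most $9\log_2R$, which proves $\sum_jF_j\le W$.

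The function $E\mapsto E\phi(\Delta/E)$ is nondecreasing. Hence (5), applied at iteration $k-1$, gives $e_k\le2^jf_j$ for $k\in I_j$. Expanding (1) to depth $T$ shows that, for every action $a$,

$$\max\{\ell_k(s),\ \gamma P_a\ell_k(s)\}\le2^jF_j(s)+\gamma^TE_k\le2^j\big(F_j(s)+\gamma^T\big).\tag{8}$$

It remains to prove $\sum_{k\in I_j}u_k(s)\le4F_j(s)$.

If $F_j(s)\ge\gamma^T$, then Lemma 1 and (8) give $\sum_{k\in I_j}g_k(s)\le2^{j+1}F_j(s)$. The claim follows from $E_{k-1}>2^{j-1}$.

If $F_j(s)<\gamma^T$, both quantities on the left of (8) are at most $\theta=2^{j+1}\gamma^T$. Let $e_k^+$ be the part of $e_k(s)$ contributed by actions with gap greater than $\theta$. These actions have negative advantage, so Lemma 1 gives $e_{k+1}^+\le e_k^+$ for $k\in I_j$. By (1) and Pinsker's inequality,

$$g_k(s)=\sum_a(\pi_k-\pi_{k+1})(a|s)\big[\Delta(s,a)+\gamma P_a\ell_k(s)\big]\le e_k^+-e_{k+1}^++2\theta\sqrt{K_k(s)}.$$

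Therefore $u_k(s)\le2^{1-j}(e_k^+-e_{k+1}^+)$. Since $I_j$ is an interval, the sum telescopes to at most $2f_j(s)\le2F_j(s)$. ∎

## Appendix C: Proof of Theorem 3

We first construct the MDP and analyze both methods with $b_k\equiv0$. We then apply Theorem 2 to the same example. Throughout, δ is sufficiently small.

### A. Construction

Set

$$D=\Big\lfloor\frac{\ln(1/\delta)}{5\ln(1/\gamma)}\Big\rfloor,\qquad h=\lceil\delta^{-2/5}\rceil,\qquad m=6h,\qquad N=m2^D,$$

$$y=\delta^{1/4},\qquad\tau=e^{-1/\delta},\qquad\epsilon=\delta^32^{-D},\qquad v_j=\epsilon^{2j}.$$

Then $\gamma^D\ge\delta^{1/5}$, $2^D\ge\frac12\delta^{-\kappa_2/5}$, and $\ln(1/v_m)=O(\delta^{-2/5}\log(1/\delta))$. We describe rewards as negative costs.

*Chain.* The state $z_0$ is absorbing and has one action, of cost zero. At $z_j$, $1\le j\le N$, the action *stop* costs $v_j$ and leads to $z_0$. The action *go* costs zero and leads to $z_{j-1}$.

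*Tree.* A complete binary tree of depth $D$ has root $o$. Each internal node has two actions of cost zero, one for each child. Its leaves are the chain states $z_{mi}$, $1\le i\le2^D$, with odd and even $i$ on opposite sides of the root. *Path $i$* is the path from $o$ to $z_{mi}$.

*Diversions.* For each $i$, write $J=mi$. At the root, the action that leaves path $i$ is diverted with probability $\epsilon$ to $z_{J-3h}$. At every other internal node of path $i$, the action that leaves the path is diverted with probability $\epsilon$ to $z_{J-1}$. Each action is diverted with total probability at most $\delta^3$.

*Policies.* The root has a third action, a self-loop of cost $2$. The policy $\mu$ takes this action and is arbitrary elsewhere. The initial policy is deterministic, stops throughout the chain, and follows path 1. The initial distribution puts mass $1-\delta^3$ on $o$ and spreads the rest uniformly.

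Here $V^*=0$, so the loss is the expected discounted cost. We call $-Q_{\pi_k}(s,a)$ the *price* of an action. By Lemma 1, $\ell_k(z_j)\le v_j$ at all times, and $\pi_k$ never uses the third action.

For both $\mu_k=\mu$ and $\mu_k=\pi_k$, we have $w_k(o)\ge(1-\gamma)/2$. For every set $U$ of states with $o\notin U$, we also have

$$w_k(U)\le\delta^3+\Pr(\pi_k\text{ started at }o\text{ visits }U).\tag{9}$$

### B. The Update at One State

With $b_k=0$, problem (2) is convex and strictly feasible. It has a multiplier λ such that each state maximizes its mean advantage minus $\lambda K(s)$. If $\pi_k$ is not optimal, then $\lambda>0$, because a greedy policy has infinite divergence from $\pi_k$ at some state. Hence $\langle w_k,K_k\rangle=\delta$.

At a state with two actions, let $c$ be the difference of their prices. If $c=0$, nothing changes. Otherwise, let $p$ and $p'$ be the probabilities of the more expensive action before and after the update. Then

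$$\lambda(p-p')=c\,p'(1-p'),\tag{10}$$

with $p'=0$ if $p=0$, and $p'=\min\{1,\lambda/c\}$ if $p=1$. It follows that

$$p'\le p\min\{1,\lambda/c\},\qquad(1-p')(1-c/\lambda)\le1-p.\tag{11}$$

Using $K_k(s)\le p\ln(p/p')$, concavity of the logarithm, and $pc\le\ell_k(s)$, we also obtain

$$K_k(s)\le p\ln(1+c/\lambda)\le\ln(1+\ell_k(s)/\lambda).\tag{12}$$

At the root, Pinsker's inequality gives

$$p-p'\le\sqrt{\delta/(1-\gamma)}.\tag{13}$$

Conversely, if $K_k(o)\ge\delta/2$, bounding KL by the $\chi^2$ divergence gives $p-p'\ge\sqrt{\delta p'(1-p')/2}$. This has two consequences for such a step.

- (P1) If $p\le1/2$, then $p'\le p/4$ or $\sqrt p-\sqrt{p'}\ge\sqrt\delta/6$.
- (P2) If $p'\ge1/2$, then $\sqrt{1-p'}-\sqrt{1-p}\ge\sqrt\delta/4$.

### C. The Chain and the Paths

Let $t_j$ be the first $k$ for which $\pi_k(\text{go}|z_j)>0$, and put $t_j=0$ for $j\le0$. These times are finite by Theorem 1. For $k<t_j$ we have $\ell_k(z_j)=v_j$.

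By (11), the update at iteration $t_j-1$ must have $\lambda\le v_j$ and $\gamma\ell_{t_j-1}(z_{j-1})<v_j$. In particular, $t_j\ge t_{j-1}+1$ for $j\ge1$.

We claim that, for $j+h\le N$,

$$\ell_k(z_{j'})\le v_{j+3m}\qquad\text{whenever }1\le j'\le j\text{ and }k\ge t_{j+h}.\tag{14}$$

From time $t_{j+1}$ onward, the loss of $z_{j'}$ is at most $v_{j'+1}/\gamma\le v_{j'}/2$. Thus *go* is cheaper there by at least $v_{j'}/2$, and the probability of *stop* does not increase. At iteration $t_{j+l}-1$, for $2\le l\le h$, this probability is multiplied by at most $2v_{j+l}/v_{j'}$. Hence, for $k\ge t_{j+h}$,

$$e_k(z_{j'})\le v_j\prod_{l=2}^h(2v_l)\le(1-\gamma)v_{j+3m},$$

because $\sum_{l=2}^hl$ is quadratic in $h$ and $m=6h$. Summing discounted costs along the chain proves (14).

Next, consider a nonroot internal node of path $i$ at a time $k\ge t_{J-2m+h}$, where $J=mi$. Leaving the path has price at least $\gamma\epsilon\,\ell_k(z_{J-1})$. After the action that stays on the path, the chain is entered at $z_{J-1}$ with probability at most $\epsilon$, and only after at least two steps. Every other possible entry point has index at most $J-2m$ or at least $J$, so its loss is at most $v_J$. Staying therefore has price at most $\gamma^2\epsilon\,\ell_k(z_{J-1})+v_J$. We conclude the following.

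- (S1) If $k<t_{J-1}$, staying is cheaper by at least $v_J$.
- (S2) Leaving is never cheaper by more than $v_J$.

Call path $i$ *set* if each of its nonroot internal nodes chooses to leave with probability at most $\tau$. By (S1), a path that is set at a time $k\ge t_{J-2m+h}$ remains set through time $t_{J-1}$.

### D. One Phase

We construct times $k_1<\dots<k_{2^D}$ with the following property, where $J=mi$:

> We have $t_{J-m-2h}\le k_i\le t_{J-m}$. At time $k_i$, path $i$ is set, and the root chooses to leave it with probability at most $2y$.

This holds for $k_1=0$. Assume it for some $i<2^D$. Call the root's actions *in* and *out*, according to whether they follow path $i$. By (14), $E_k\le v_{J-m}$ for $k\ge t_{J-m+h}$.

*1) The root commits to path $i$.* Let $k_i\le k<t_{J-3h}$. The price of *out* is at least $\gamma\epsilon v_{J-3h}$. The action *in* enters the chain only at indices at most $J-m-3h$ or at least $J-1$, so its price is at most $v_{J-1}$ by (14). Hence *in* is cheaper by at least $v_{J-3h+1}$, and the probability $p$ of *out* does not increase.

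Suppose also that $k\ge t_{J-m+h}$. The only nonroot states whose loss can exceed $v_{J-1}$ are the $z_j$ with $J-m<j<J-1$. They can be reached from $o$ only by a diversion at the root. By (9) and (12), the nonroot states use at most

$$v_{J-1}/\lambda+2\delta^3\ln(1+v_{J-m}/\lambda)$$

of the budget. If $\lambda\ge v_{J-2}$, this is at most $\delta/2$, so (P1) applies. If $\lambda<v_{J-2}$, then $p'\le\delta^3$ by (11).

Thus $p\le\delta^3$ after $O(\sqrt{y/\delta}+\log(1/\delta))\le h$ iterations. In particular, this holds at time $k^*=t_{J-m+h}+h<t_{J-3h}$.

*2) The next path becomes set.* At time $k^*$, every internal node of path $i$ gives its more expensive action probability at most $\delta^3$, and its price difference is at most $E_{k^*}$. The states $z_J$ and $z_0$ do not change. By (9), all remaining states have total weight at most $(2D+1)\delta^3\le\delta^{5/2}$. Therefore (12) gives

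$$\delta\le2\delta^{5/2}\ln(1+v_{J-m}/\lambda).\tag{15}$$

This forces $\lambda\le\tau v_{J+m}$. By (11) and (S1) for path $i+1$, the update at $k^*$ sets that path. It remains set through time $t_{J+m-1}$.

*3) The root starts to leave path $i$.* From now on, $p$ denotes the probability of *in*. Let $k_{i+1}$ be the first time $k\ge t_{J-2h}$ with $p\le2y$. We prove by induction on $k\in[t_{J-2h},k_{i+1}]$ that:

> (∗) We have $k<t_J$, and each nonroot internal node of path $i$ chooses to leave with probability at most $\delta^3$.

Under (∗), the price of *in* is at least $\gamma^Dv_J/2$. The action *out* enters the chain only at indices at most $J-3h$ or at least $J+m-1$. By (14), its price is at most $v_{J+m-1}$. So *out* is cheaper by

$$c\ge\delta^{1/5}v_J/4.\tag{16}$$

For $k\le t_{J-1}$, (∗) holds because path $i$ is set and $t_{J-1}<t_J$. During each update with $k<t_{J-1}$, paths $i$ and $i+1$ are both set, and their leaves do not change. The count used for (15), applied to these two paths, bounds the budget used by nonroot states by the right side of (15).

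If $\lambda\ge v_{J+1}$, that bound is at most $\delta/2$, so $K_k(o)\ge\delta/2$. If $\lambda<v_{J+1}$, then $p'\le2y$ by (11) and (16), and the phase ends. There are at least $h\ge4\sqrt{y/\delta}$ updates between $t_{J-2h}$ and $t_{J-1}$. By (P2), either the phase has ended by time $t_{J-1}$, or $1-p\ge y$ at that time.

*4) The root blocks the leaf.* Let $t_{J-1}\le k<k_{i+1}$, and assume (∗) through time $k$. By (13), $y\le p'\le1-y$. Equations (10), (13), and (16) then give

$$\frac{v_J}\lambda\le8\delta^{-9/20}(p-p')\le\frac12.$$

By (11), $z_J$ does not change. By (11) and (S2), each leaving probability at a nonroot node of path $i$ grows by a factor of at most $\exp(2v_J/\lambda)$. The decrements $p-p'$ sum to at most one, so these probabilities remain below

$$\tau\exp(16\delta^{-9/20})\le\delta^3.$$

This proves (∗). Since $t_J$ is finite, $k_{i+1}$ is finite and smaller than $t_J$. The required property holds for $i+1$.

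### E. Counting Iterations

Between $k_i$ and $k_{i+1}$, the probability of *in* falls from at least $1-2y$ to at most $2y$. By (13), this takes $\Omega(\delta^{-1/2})$ iterations. Hence the error is still at least $v_N$ after $\Omega(2^D\delta^{-1/2})$ iterations. On the other hand, $E_0\le1$ and

$$\ln(1/v_N)=O\big(2^D\delta^{-2/5}\log(1/\delta)\big).\tag{17}$$

The delay is therefore $\Omega(2^D\delta^{-1/2})$, which proves (b).

Finally, replace the MDP by at least $R$ disjoint copies, and divide the initial distribution equally among them. With $b_k=0$, the common multiplier determines the update at every state. All copies therefore follow the run analyzed above, and (b) is unchanged.

The data are now diffuse. By Lemma 1, off-policy TRPO never uses the action that $\mu$ takes at the roots, so $b_k\equiv\bar b$ in (3). Theorem 2 with $\beta=\Gamma=1$ proves (a).

If $\gamma\ge0.8$, then $\kappa_2\ge3$ and $2^D\ge\frac12\delta^{-3/5}$. By (a) and (17), off-policy TRPO reaches error below $v_N$ within $O(2^D\delta^{-2/5}\log(1/\delta))$ iterations. The other two methods need $\Omega(2^D\delta^{-1/2})$ iterations, which proves (c). ∎
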